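# Universally pregaussian classes and the Donsker property

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that a bounded class of continuous functions can be pregaussian for every probability measure and still fail to be a Donsker class. One example is the unit ball of a translation invariant space of Besov type on $\mathbb R^d$, which is Donsker exactly for the singular measures. Furthermore, no property of the individual limiting Gaussian processes characterizes universal Donsker classes, and there is a universally pregaussian class on which no estimator of the underlying law has a tight limit at rate $\sqrt n$. In the positive direction, the two properties agree for Baire-generic measures, and finiteness of the entropy integral for each measure separately implies the uniform Donsker property.

## 1. Introduction

The empirical process indexed by a class $\mathcal F$ can satisfy the central limit theorem under a law $\mathbb P$ only if $\mathcal F$ is $\mathbb P$-pregaussian. For a fixed $\mathbb P$ the converse is false; see Talagrand [17] for the general theory. Nickl [13] found natural examples among the balls of the Besov spaces $B^s_{pq}(\mathbb R^d)$ with $d/2<s<d/p$. These balls have an infinite envelope, and they are shown to be pregaussian for laws with a suitably bounded density. Since $\mathbb P$ is unknown in applications, one would like to know what happens if $\mathcal F$ is pregaussian for *every* $\mathbb P$. The known results suggest that the gap should then close. It does so for classes of sets (Durst and Dudley [6]), for the bounded versions of the two properties (Zinn [19]), and for their versions that are uniform in $\mathbb P$ (Giné and Zinn [8]). Likewise, if all centered square-integrable random variables in a separable Banach space are pregaussian, then they all satisfy the central limit theorem (Hoffmann-Jørgensen and Pisier [9]). To our knowledge, the question has not been decided for the universal Donsker property itself, studied by Dudley [4], when the class is countable or consists of continuous functions.

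A related line of work replaces the empirical measure by a better estimator, in the hope that the pregaussian property alone will suffice. Mendelson and Zinn [12] use a modification that depends on $\mathbb P$. Giné and Nickl [7] and Radulović and Wegkamp [14] use smoothing, under conditions on the density. Bartl and Mendelson [1] assume a norm equivalence and approximate knowledge of the $L^2(\mathbb P)$-distances. This raises a second question: can one dispense with prior information about $\mathbb P$?

We answer both questions in the negative. For each pair $(s,p)$ in the range above, a modification of the Besov norm gives a ball that is pregaussian for all laws but Donsker only for singular ones (Theorem 5). The Donsker property can even fail for all laws of positive Hausdorff dimension (Theorem 6). Replacing 'pregaussian' by any other property of Gaussian processes does not yield a characterization (Theorem 8), and replacing the empirical measure by any other estimator does not restore the limit theorem (Theorem 9). Theorems 10 and 11 set limits to these phenomena.

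## 2. Besov spaces with local means

We write $\lambda$ for Lebesgue measure, $\|\cdot\|_r$ for the norm of $L^r(\lambda)$, and $\|\cdot\|_{2,Q}$ for that of $L^2(Q)$. The $L^2$-Sobolev space of order $d$ on $\mathbb R^d$ is denoted by $H^d$. Fix a real even $C^\infty$-function $\varphi_0$ that equals one for $\|x\|\le1$ and zero for $\|x\|\ge3/2$. Put $\varphi_k(x)=\varphi_0(2^{-k}x)-\varphi_0(2^{1-k}x)$ for $k\ge1$, and let $\Delta_kf=F^{-1}(\varphi_kFf)$, where $F$ is the Fourier transform. The norm of $B^s_{p1}(\mathbb R^d)$ is $\sum_k2^{ks}\|\Delta_kf\|_p$.

**Definition 1.** Let $1\le p<2$ and $d/2<s<d/p$, and define $\vartheta\in(0,1)$ by $s=\vartheta d/2+(1-\vartheta)d/p$. Let $u_k$ be the uniform probability density on $[-2^{-\vartheta k},2^{-\vartheta k}]^d$, and put $M_kh=(u_k*|h|^p)^{1/p}$. The space $\mathsf A^s_p(\mathbb R^d)$ consists of the bounded continuous real functions $f$ with

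$$\|f\|_{\mathsf A}=\sum_{k=0}^\infty2^{ks}\max\big(\|M_k\Delta_kf\|_2,\ \|M_k\Delta_kf\|_\infty\big)<\infty .$$

**Remark 2.** The norm is translation invariant, and the space contains $B^s_{21}\cap B^s_{\infty1}$ by Jensen's inequality. If the maximum is replaced by $\|M_k\Delta_kf\|_p$, one recovers exactly the norm of $B^s_{p1}$.

Let $\mathcal D_i$ be the set of half-open dyadic cubes of side $2^{-i}$. For a cube $C$, let $C^*$ be the concentric open cube with three times the side. Every point belongs to at most $3^d$ of the sets $C^*$, $C\in\mathcal D_i$. Fix $\chi\in C_c^\infty((-1,2)^d)$ with $0\le\chi\le1$ and $\chi=1$ on $[0,1]^d$. Translation and dilation give functions $\chi_C$ with $1_C\le\chi_C\le1_{C^*}$. The symbol $\lesssim$ denotes inequality up to a constant that does not depend on the running indices.

## 3. Main results

By a *class* we mean a non-empty uniformly bounded set $\mathcal F$ of Borel functions whose elements are all pointwise limits of sequences from one countable subset of $\mathcal F$. Every bounded set of continuous functions on $\mathbb R^d$ qualifies. [Without separability our first question has a trivial answer. The set $\{f:\sum_xf(x)^2\le1\}$ is pregaussian for all laws, while under a nonatomic law its Gaussian process vanishes and its empirical process has norm one. Theorem 10 shows that no class in our sense can behave like this.]

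Let $\mathbb P_n$ be the empirical measure of an i.i.d. sample $X_1,\dots,X_n$ from $\mathbb P$, and let $\nu_n=\sqrt n(\mathbb P_n-\mathbb P)$. For a finite measure $Q$, let $\mathbb L_Q$ be the isonormal process on $L^2(Q)$. The Brownian bridge is $\mathbb G_{\mathbb P}(f)=\mathbb L_{\mathbb P}(f-\mathbb Pf)$. A class is $\mathbb P$-*pregaussian* if $\mathbb G_{\mathbb P}$, or equivalently $\mathbb L_{\mathbb P}$, has a version that is bounded and uniformly continuous on it for the intrinsic semimetric. It is $\mathbb P$-*Donsker* if in addition $\nu_n$ converges in law to $\mathbb G_{\mathbb P}$ in $\ell^\infty(\mathcal F)$. *Universally* means for every $\mathbb P$. Both properties pass to subsets, finite unions and sums, absolutely convex hulls, and pointwise sequential limits; see [5] and Section 2.10 in [18].

Write $\|\cdot\|_{\mathcal F}$ for the supremum norm over $\mathcal F$, and put

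$$w(\mathcal F,Q)=\big(E\|\mathbb L_Q\|_{\mathcal F}^2\big)^{1/2},\qquad \mathcal F_{Q,\delta}=\{f-g:f,g\in\mathcal F,\ \|f-g\|_{2,Q}<\delta\}.$$

Gaussian suprema are taken over countable dense subsets. Since $\mathbb L_{Q+Q'}$ is distributed as the independent sum of $\mathbb L_Q$ and $\mathbb L_{Q'}$, we have

$$w(\mathcal F,cQ)=\sqrt c\,w(\mathcal F,Q),\qquad w(\mathcal F,Q)\le w(\mathcal F,Q+Q')\le w(\mathcal F,Q)+w(\mathcal F,Q').\tag{1}$$

Symmetrization and the comparison of Rademacher with Gaussian averages give

$$E\|\nu_n\|_{\mathcal F}^2\le2\pi\,Ew(\mathcal F,\mathbb P_n)^2.\tag{2}$$

Let $R_n(f)=n^{-1/2}\sum_{i\le n}\epsilon_if(X_i)$ with independent random signs $\epsilon_i$. If $\mathcal F\ni0$ is $\mathbb P$-Donsker, then by Lemma 2.3.6 and Corollary 2.3.12 in [18],

$$E\sup\{|R_n(f)|:f\in\mathcal F,\ \|f\|_\infty\le\delta_n\}\to0\quad\text{whenever }\delta_n\to0.\tag{3}$$

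The following proposition collects what is known; see [6], [19] and [8], respectively.

**Proposition 3.**

1. *A class of indicator functions is universally pregaussian if and only if it is universally Donsker.*

2. *If $\mathcal F$ is universally pregaussian, then there is a constant $K$ such that*
$$w(\mathcal F,Q)^2\le KQ(\mathbb R^d)\quad\text{for all finite measures }Q.\tag{4}$$
*Consequently $\sup_{n,\mathbb P}E\|\nu_n\|^2_{\mathcal F}<\infty$, and $\mathcal F$ is $\mathbb P$-Donsker for every discrete $\mathbb P$.*

3. *A class is Donsker uniformly in $\mathbb P$ if and only if $\sup_QE\|\mathbb L_Q\|_{\mathcal F}<\infty$ and $\lim_{\delta\to0}\sup_QE\|\mathbb L_Q\|_{\mathcal F_{Q,\delta}}=0$, where $Q$ ranges over the finitely supported probability measures.*

[We shall reuse the argument for Part 2. If $w(\mathcal F,Q_k)\ge2^k$ for probability measures $Q_k$, then $w(\mathcal F,\sum_k2^{-k}Q_k)=\infty$ by (1). This proves (4). For discrete $\mathbb P$, split $f=f1_A+f1_{A^c}$, where $A$ is finite and $\mathbb P(A^c)$ is small. The first terms form a bounded finite-dimensional class, and the second terms are controlled by (2) and (4). Now apply Lemma 12 in the Appendix.]

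All our examples come from one construction, which is justified in the Appendix. For a set $\mathcal M$ of measures, $\mathbb P\perp\mathcal M$ means that $\mathbb P$ is singular to every member of $\mathcal M$. We also put

$$\alpha(i)=\sup\{\mu(C):\mu\in\mathcal M,\ C\in\mathcal D_i\}.$$

**Proposition 4.** *Let $\mathcal M$ be a non-empty, convex, vaguely compact set of measures of mass at most one, and let $i_k\to\infty$ be nonnegative integers. For each $k$ and $C\in\mathcal D_{i_k}$, let $\mathcal G_{k,C}$ be a universally Donsker class of continuous functions that vanish outside $C^*$. Suppose that, for some constant $K$,*

*(a) $w(\mathcal G_{k,C},Q)^2\le KQ(C^*)$ for all $k$, $C$ and all finite measures $Q$;*

*(b) $\sum_Cw(\mathcal G_{k,C},\mu|_B)^2\to0$ as $k\to\infty$, for every $\mu\in\mathcal M$ and every ball $B$;*

*(c) $\sum_k\alpha(i_k)\le K$.*

*Define*

$$\mathcal F_k=\Big\{\sum_{C\in\mathcal D_{i_k}}\sqrt{\mu(C)}\,g_C:\ \mu\in\mathcal M,\ g_C\in\mathcal G_{k,C}\Big\}.$$

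*Then $\bigcup_k\mathcal F_k$ is universally pregaussian, and it is $\mathbb P$-Donsker whenever $\mathbb P\perp\mathcal M$. It satisfies (4) with a constant depending only on $K$ and $d$.*

Condition (b) makes the Gaussian process small on the part of $\mathbb P$ that is dominated by a member of $\mathcal M$. Sparse sums of narrow bumps have this property, and they are a familiar source of pregaussian classes that are not Donsker. The additional ingredient is the weights $\sqrt{\mu(C)}$, which make the process small on the rest of $\mathbb P$.

### 3.1. Failure of the Donsker property

**Theorem 5.** *Let $\mathcal U$ be the closed unit ball of $\mathsf A^s_p(\mathbb R^d)$, where $1\le p<2$ and $d/2<s<d/p$. Then $\mathcal U$ is uniformly bounded and $\mathbb P$-pregaussian for every probability measure $\mathbb P$. It is $\mathbb P$-Donsker if and only if $\mathbb P$ is singular with respect to Lebesgue measure.*

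*Proof.* We apply Proposition 4 with $\mathcal M=\{\mu:\mu\le\lambda,\ \mu(\mathbb R^d)\le1\}$ and $i_k=\lceil\vartheta k\rceil$. Condition (c) is clear. For $D\in\mathcal D_k$, let $\Psi_D$ be the set of continuous $g$ that vanish outside $D^*$ and satisfy $\|g(2^{-k}\cdot)\|_{H^d}\le1$. Put

$$\mathcal G_{k,C}=\Big\{\sum_{D\in\mathcal D_k,\,D\subset C}a_Dg_D:\ \sum_D|a_D|^p\le1,\ g_D\in\Psi_D\Big\}.$$

By the Sobolev imbedding, $\Psi_D$ is the unit ball of a Hilbert space with an orthonormal basis satisfying $\sum_le_l^2\lesssim1_{D^*}$. The central limit theorem in Hilbert space shows that $\Psi_D$, and hence $\mathcal G_{k,C}$, is universally Donsker. Moreover, $\xi_D=\|\mathbb L_Q\|_{\Psi_D}=(\sum_l\mathbb L_Q(e_l)^2)^{1/2}$ satisfies $(E\xi_D^4)^{1/2}\lesssim Q(D^*)$.

Let $r\in(2,4]$ be the minimum of $4$ and the exponent conjugate to $p$. Then

$$\|\mathbb L_Q\|_{\mathcal G_{k,C}}^2\le\Big(\sum_{D\subset C}\xi_D^r\Big)^{2/r}\le\sum_{D\subset C}\xi_D^2 .$$

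The last bound gives (a). For $Q\le\lambda$ the middle one gives $w(\mathcal G_{k,C},Q)^2\lesssim2^{2(k-i_k)d/r}2^{-kd}$. Only $O(2^{i_kd})$ sets $C^*$ meet a given ball, so the sum in (b) is $O(2^{-(k-i_k)d(1-2/r)})$, which tends to zero.

We next show that $\mathcal U$ lies in a multiple of the uniformly closed absolutely convex hull of $\bigcup_k\mathcal F_k$. This will prove all the positive assertions. Let $f\in\mathcal U$, let $h=\Delta_kf$, and let $\tau_k$ be the $k$-th term of $\|f\|_{\mathsf A}$. The spectrum of $h$ lies in the ball of radius $\frac32 2^k$. Hence $h=h*2^{kd}\eta(2^k\cdot)$ for a fixed real Schwartz function $\eta$. A smooth partition of unity gives

$$\eta=\sum_{m\in\mathbb Z^d}c_m\eta_m(\cdot-m),\qquad\sum_m|c_m|<\infty,\quad\eta_m\in C_c^\infty((-1,1)^d),\quad\|\eta_m\|_{H^d}\le1 .$$

Thus $h=\sum_mc_mh_m$, where

$$h_m=\int h(y-2^{-k}m)\,2^{kd}\eta_m(2^k(\cdot-y))\,dy .$$

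The integral over $y\in D$ equals $a_Dg_D$, with $g_D\in\Psi_D$ and $a_D=2^{kd}\int_D|h(y-2^{-k}m)|\,dy$. By Jensen's inequality,

$$b_C:=\Big(\sum_{D\subset C}a_D^p\Big)^{1/p}\lesssim2^{(1-\vartheta)kd/p}\inf_{x\in C}M_kh(x-2^{-k}m).$$

By the definition of $\vartheta$, this yields $b_C^2\le c^2\tau_k^2\lambda(C)$ and $\sum_Cb_C^2\le c^2\tau_k^2$ for a constant $c$. So $b_C=c\tau_k\sqrt{\mu(C)}$ for some $\mu\in\mathcal M$, which means that $h_m\in c\tau_k\mathcal F_k$. Since $\sum_k\tau_k\le1$ and the $\mathcal F_k$ have a common uniform bound, the series over $k$ and $m$ converges uniformly to $f$. The claim follows.

Suppose finally that $\mathbb P$ is not singular, and let $n=2^{i_kd}$ with $k\ge1$. Select the first sample point in each occupied cube of $\mathcal D_{i_k}$, and let $I$ be the set of selected indices. Take a real Schwartz function $\psi$ with $\psi(0)=1$ and spectrum in $\{3/4\le\|\xi\|\le1\}$. Put

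$$f=n^{-1/2}\sum_{i\in I}\epsilon_i\psi(2^k(\cdot-X_i)),\qquad\sigma=\sum_{i\in I}\delta_{X_i}.$$

Then $\Delta_kf=f$, and $\Delta_lf=0$ for $l\ne k$. Each cube of $\mathcal D_k$ contains at most one selected point, so $|\psi(2^k\cdot)|*\sigma\lesssim1$. Therefore $\|f\|_\infty\lesssim n^{-1/2}$ and

$$(M_kf)^p\lesssim n^{-p/2}\,|\psi(2^k\cdot)|*u_k*\sigma .$$

The $L^1$- and $L^\infty$-norms of $u_k*\sigma$ are $O(n)$, and hence so is its $L^{2/p}$-norm. Young's inequality gives

$$\max(\|M_kf\|_2,\|M_kf\|_\infty)\lesssim n^{1/p-1/2}2^{-kd/p}\lesssim2^{-ks}.$$

Thus a fixed positive multiple of $f$ belongs to $\mathcal U$. Averaging first over the signs, we find

$$ER_n(f)=\frac{E|I|}{n}\ge(1-e^{-1})\sum_{C\in\mathcal D_{i_k}}\min(\lambda(C),\mathbb P(C))\ge(1-e^{-1})(\lambda\wedge\mathbb P)(\mathbb R^d)>0 .$$

So (3) fails, and $\mathcal U$ is not $\mathbb P$-Donsker. □

The set of laws for which the Donsker property fails can be prescribed with much more freedom. This can be done inside $B^{d/2}_{21}$, one of the borderline spaces singled out in [13].

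**Theorem 6.** *Let $\mathcal M$ be a countable union of weakly compact convex sets of nonatomic probability measures on $\mathbb R^d$. There is a universally pregaussian class of $C^\infty$-functions in the unit ball of $B^{d/2}_{21}(\mathbb R^d)$ that is $\mathbb P$-Donsker if and only if $\mathbb P\perp\mathcal M$.*

*Proof.* Assume first that $\mathcal M$ is itself non-empty, compact and convex. Then $\alpha(i)\to0$, since otherwise tightness and the portmanteau theorem would produce a member of $\mathcal M$ with an atom. For $k\ge1$ choose $j_k>i_k\ge k$ with

$$\alpha(i_k)\le2^{-k},\qquad8^{i_kd}\sqrt{\alpha(j_k)}\le2^{-k},\tag{5}$$

and put $n_k=4^{i_kd}$. Let $\mathcal G_{k,C}$ consist of the sums $\sum a_D\chi_D$ over $D\in\mathcal D_{j_k}$, $D\subset C$, such that $\sum a_D^2\le1$ and at most $3^dn_k$ coefficients are nonzero. This class is finite-dimensional. Condition (c) follows from (5), and (a) holds because

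$$w(\mathcal G_{k,C},Q)^2\le\sum_{D\subset C}Q(D^*)\le3^dQ(C^*).$$

For $\mu\in\mathcal M$ we have

$$w(\mathcal G_{k,C},\mu)^2\le3^dn_kE\max_D\mathbb L_\mu(\chi_D)^2\le3^dn_k\Big(3\sum_D\mu(D^*)^2\Big)^{1/2}\lesssim n_k\sqrt{\alpha(j_k)} .$$

Summing over $O(2^{i_kd})$ cubes and using (5) proves (b). Hence Proposition 4 applies.

Every $f\in\mathcal F_k$ has the form $\sum_Dc_D\chi_D$ with $\sum c_D^2\le1$. So $\|f\|_2\lesssim2^{-j_kd/2}$ and $\|f\|_{H^d}\lesssim2^{j_kd/2}$. By interpolation, its norm in $B^{d/2}_{21}$ is bounded by a constant independent of $k$ and $\mathcal M$.

Now let $\mathbb P$ fail to be singular to some $\mu\in\mathcal M$. Choose an integer $L$ such that $B=[-L,L)^d$ satisfies $(\mu\wedge\mathbb P)(B)>0$. For $n=n_k$, at most $3^dn_k$ of the numbers $R_n(\chi_D)$ are nonzero, so that

$$\|R_n\|_{\mathcal F_k}\ge\sum_C\sqrt{\mu(C)}\Big(\sum_{D\subset C}R_n(\chi_D)^2\Big)^{1/2}.$$

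The Khintchine–Kahane inequality [10] gives

$$E\|R_n\|_{\mathcal F_k}\gtrsim E\sum_C\sqrt{\mu(C)\mathbb P_n(C)}\ge(\mu\wedge\mathbb P)(B)-\sum_{C\subset B}E|\mathbb P_n(C)-\mathbb P(C)| .$$

The last sum is at most $((2L)^d2^{i_kd}/n_k)^{1/2}$, which tends to zero. The functions in $\mathcal F_k$ are uniformly $O(\sqrt{\alpha(i_k)})$, so (3) fails.

In general, construct classes $\mathcal F^{(l)}$ as above for the compact convex sets that make up $\mathcal M$. Take a small multiple of $\bigcup_l2^{-l}\mathcal F^{(l)}$. The $\mathcal F^{(l)}$ satisfy (4) with a common constant. Hence the terms with $l>L$ contribute $O(2^{-L})$ to $w$ and, by (2), to $\sup_nE\|\nu_n\|$. Lemma 12 completes the proof. □

**Corollary 7.**

1. *All universally pregaussian classes are $\mathbb P$-Donsker if and only if $\mathbb P$ is discrete.*

2. *There is a universally pregaussian class that is $\mathbb P$-Donsker if and only if $\mathbb P$ is carried by a Borel set of Hausdorff dimension zero.*

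*Proof.* For Part 1, use Proposition 3 in one direction. In the other, let $\mathcal M$ consist of the normalized nonatomic part of $\mathbb P$.

For Part 2, let $\mathcal M_l$ be the set of probability measures on $[-l,l]^d$ that give mass at most $lr^{1/l}$ to every open ball of radius $r$. Put $\mathcal M=\bigcup_l\mathcal M_l$. By Lemma 13, $\mathbb P\perp\mathcal M$ holds exactly when $\mathbb P$ is carried by a Borel set that is null for all members of $\mathcal M$. By Frostman's lemma (Theorem 8.8 in [11]), these are the Borel sets of dimension zero. □

### 3.2. Gaussian characterizations

One might still hope that the universal Donsker property is equivalent to some stronger condition, imposed on each $\mathbb G_{\mathbb P}$ separately. The next theorem excludes every such equivalence.

**Theorem 8.** *There is a countable class $\mathcal F$ of $C^\infty$-functions on $\mathbb R^d$ that is not universally Donsker and has the following property. For every $\mathbb P$ there are a probability measure $\mathbb P'$ on $\mathbb R^d$ and a bijection $f\mapsto f'$ of $\mathcal F$ onto a universally Donsker class such that $(\mathbb G_{\mathbb P}(f))_{f\in\mathcal F}$ and $(\mathbb G_{\mathbb P'}(f'))_{f\in\mathcal F}$ have the same law.*

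Thus any property shared by the Brownian bridges of all universal Donsker classes is also enjoyed by every Brownian bridge of $\mathcal F$.

*Proof.* Let $\mu$ be uniform on $[0,1)^d$. Let $\mathcal F$ be a countable uniformly dense subset of the class $\bigcup_k\mathcal F_k$ built for $\mathcal M=\{\mu\}$ in the proof of Theorem 6. It is not $\mu$-Donsker.

Each $f\in\mathcal F_k$ is an absolutely convex combination of the functions $(3^d8^{i_kd})^{1/2}\chi_D$, $D\in\mathcal D_{j_k}$. List these functions, for all $k$, as $t_1,t_2,\dots$. By (5) we have $\sum_l\|t_l\|_{2,\mu}^4<\infty$. Every $f\in\mathcal F$ is a finite sum $\sum_lc_l(f)t_l$ with $\sum_l|c_l(f)|\le1$.

Given $\mathbb P$, partition $\mathbb R^d$ into Borel sets $A,S_1,S_2,\dots$ with $\mathbb Q^d\subset A$, $\mu(A)=0$ and $\mathbb P|_{S_m}\le m\mu$. Partition each $S_m$ further into finitely many Borel cells. Let $\bar f$ be equal to $f$ on $A$, to the $\mathbb P$-average of $f$ on each cell of positive mass, and to zero on the other cells. Put

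$$v_{m,l}=2^m(t_l-\bar t_l)1_{S_m}.$$

Then $\|v_{m,l}\|_{2,\mathbb P}\le2^m\sqrt m\,\|t_l\|_{2,\mu}$. For fixed $m$ and $l$, the left side tends to zero along a generating sequence of partitions of $S_m$. By dominated convergence we can therefore choose the cells so that $\sum_l\|v_{m,l}\|^4_{2,\mathbb P}\le2^{-m}$ for every $m$.

Arrange the $v_{m,l}$ of positive norm as $v_1,v_2,\dots$ in order of decreasing norm, adding zeros if necessary. From $f-\bar f=\sum_{m,l}2^{-m}c_l(f)v_{m,l}$ we obtain, in $L^2(\mathbb P)$,

$$f-\bar f=\sum_jb_j(f)v_j,\qquad\sum_j|b_j(f)|\le1,\qquad\|v_j\|_{2,\mathbb P}\le j^{-1/4}.$$

We reproduce the covariance of this remainder by a change of density. Let $V=\max(1,\sup_jj^{1/8}|\mathbb L_{\mathbb P}(v_j)|)$. A union bound shows that $\sigma^2=EV^2$ is finite. Let $\kappa$ be the law on $[-1,1]^{\mathbb N}$ of $(j^{1/8}\mathbb L_{\mathbb P}(v_j)/V)_j$ under the probability with density $V^2/\sigma^2$. Then $\kappa$ is symmetric, and

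$$\sigma^2(ij)^{-1/8}\int z_iz_j\,d\kappa=\mathbb P(v_iv_j).$$

On $\mathbb R^d\times[-1,1]^{\mathbb N}$ define $\mathbb P'=\mathbb P\otimes\kappa$ and

$$f'(x,z)=f(x)1_A(x)+\bar f(x)1_{A^c}(x)+\sigma\sum_jb_j(f)j^{-1/8}z_j .$$

Since $f\mapsto\bar f$ is a conditional expectation under $\mathbb P$, the covariances of the $f'$ under $\mathbb P'$ equal those of the $f$ under $\mathbb P$. The map $f\mapsto f'$ is injective, because $f'(x,0)=f(x)$ on the dense set $A$.

It remains to check that each of the three summands ranges over a universally Donsker class. The first is $f\circ T$, where $T$ fixes $A$ and sends $A^c$ to a point at which all $f\in\mathcal F$ vanish. The image of any law under $T$ is singular to $\mu$, so Proposition 4 applies. The second is constant on each of countably many cells. By Jensen's inequality it inherits (4) for finitely supported $Q$, so the argument given after Proposition 3 applies. The third lies in the closed absolutely convex hull of $\{\sigma j^{-1/8}z_j\}_j$, whose covering numbers in the supremum norm are polynomial.

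A Borel isomorphism finally transfers $f'$ and $\mathbb P'$ to $\mathbb R^d$. □

### 3.3. Other estimators

By Proposition 3, the empirical measure estimates $\mathbb P$ at rate $n^{-1/2}$ on every universally pregaussian class, uniformly in $\mathbb P$. The candidate efficient limit $\mathbb G_{\mathbb P}$ is tight for every $\mathbb P$. We now show that these two facts do not guarantee the existence of an efficient estimator, or indeed of one with any tight limit law. An *estimator* $T_n$ is a family $(T_n(f))_{f\in\mathcal F}$ of measurable functions of $X_1,\dots,X_n$, with values in $\ell^\infty(\mathcal F)$. It need not be linear in $f$.

**Theorem 9.** *There are a countable universally pregaussian class $\mathcal F$ of $C^\infty$-functions and a probability distribution $\Pi$ on the laws on $[0,1]^d$ such that the following holds. For every sequence of estimators $T_n$ and $\Pi$-almost every $\mathbb P$, the sequence $\sqrt n(T_n-\mathbb P)$ is not asymptotically tight in $\ell^\infty(\mathcal F)$ under $\mathbb P$.*

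The use of a random singular measure follows Devroye and Györfi [3]. Polynomials over a finite field will hide information from the sample, as in Shamir's secret sharing scheme [16].

*Proof.* Starting from $N_1=1$, define

$$m_k=2^{k+1}N_k,\qquad q_k=m_k^3,\qquad N_{k+1}=N_kq_k,\qquad n_k=N_km_k/2 .$$

All these numbers are powers of two. We build a tree of dyadic cubes whose first generation is $[0,1)^d$ and whose $k$-th generation lies in some $\mathcal D_{i_k}$. Each cube $C$ of generation $k$ has $q_k^2$ children $C(u,v)$, indexed by pairs of elements of the field $\mathbb F_{q_k}$. We take $i_{k+1}$ large and choose the children so that the sets $C(u,v)^*$ are disjoint subsets of $C$.

Let $S$ be the resulting Cantor set. Let $\mathcal M$ consist of the probability measures on $S$ with $\mu(C(u,v))\le\mu(C)/q_k$ for all $k$, $C$, $u$, $v$. This set is compact and convex, and $\alpha(i_k)\le1/N_k$, which gives (c). For $C$ in generation $k$, put

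$$\mathcal G_{k,C}=\Big\{m_k^{-1/2}\sum_{u\in\mathbb F_{q_k}}\chi_{C(u,h(u))}:\ h\text{ a polynomial over }\mathbb F_{q_k},\ \deg h<m_k\Big\}.$$

For the other cubes of $\mathcal D_{i_k}$ put $\mathcal G_{k,C}=\{0\}$.

We verify (a) and (b), writing $m=m_k$ and $q=q_k$. Two distinct polynomial graphs share fewer than $m$ points. Hence the graphs shatter no set of $m+1$ points. The variables $\mathbb L_Q(\chi_{C(u,v)})$ are independent, and their variances sum to at most $Q(C)$. The entropy bound for VC classes (Theorem 2.6.4 in [18]) and Dudley's inequality show that their largest absolute sum over a graph has second moment $O(mQ(C))$. This is (a).

Let $\mu\in\mathcal M$ with $\mu(C)>0$, and normalize its restriction to $C$. Any two graphs then intersect in mass at most $m/q=m^{-2}$. Call a graph heavy if its mass exceeds $2/m$. There are fewer than $m$ heavy graphs, because the union of $m$ of them would have mass greater than $2-\binom m2m^{-2}>1$. By the same inequality their masses sum to at most $3/2$. The remaining graphs index at most $q^m$ Gaussian variables of variance at most $2/m$. The largest square of these has expectation $O(\log q)$. Altogether,

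$$w(\mathcal G_{k,C},\mu)^2\lesssim\mu(C)\,\frac{\log m_k}{m_k},$$

which gives (b). So Proposition 4 applies.

Now attach to the cubes of the tree independent polynomials $h=(h_C)$. In generation $k$ they are uniformly distributed among those of degree less than $m_k$. Let $\mathbb P_h\in\mathcal M$ be the law that divides the mass of each $C$ equally among the children $C(u,h_C(u))$, and let $\Pi$ be the distribution of $\mathbb P_h$. This law charges $N_k$ cubes of generation $k$, each with mass $1/N_k$. Summing over those cubes, put

$$f_{k,h}=b_k\sum_C\sum_u\chi_{C(u,h_C(u))}\in\mathcal F_k,\qquad b_k=(2n_k)^{-1/2}.$$

For each $k$ there are finitely many such functions. Let $\mathcal F$ be the set of all of them. It is countable and universally pregaussian.

We claim that every estimator $T$ based on $n_k$ observations satisfies

$$\Pr\big(\|T-\mathbb P_h\|_{\mathcal F}<b_k/4\big)\le2^{-k}+1/q_k\tag{6}$$

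under the joint law of $h$ and the sample. By Chebyshev's inequality, every cube of generation $k$ receives fewer than $m_k$ observations, except on an event of probability at most $2N_k/m_k=2^{-k}$. Condition on a sample outside this event, and on all polynomials of the other generations.

Consider the law that follows $h$ in the other generations but divides mass equally among all $q_k^2$ children in generation $k$. With respect to it, $\mathbb P_h$ has density $q_k1\{v=h_C(u)\}$ on $C(u,v)$. Hence the polynomials of generation $k$ are conditionally uniform among those consistent with the observed pairs $(u,v)$.

For each charged cube $C$ choose a nonzero polynomial $e_C$ of degree less than $m_k$ that vanishes at the observed values of $u$. For $t\in\mathbb F_{q_k}$, let $h^t$ result from replacing each such $h_C$ by $h_C+te_C$. All $h^t$ have the same conditional law. For $t\ne t'$,

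$$\mathbb P_{h^t}f_{k,h^t}=b_k,\qquad\mathbb P_{h^{t'}}f_{k,h^t}\le b_km_k/q_k\le b_k/2 .$$

So at most one $t$ satisfies $\|T-\mathbb P_{h^t}\|_{\mathcal F}<b_k/4$. This proves (6).

Given a sequence $T_n$, computed from one infinite sample, put $Z_k=\sqrt{n_k}(T_{n_k}-\mathbb P_h)$. For $l<k$ consider the estimator

$$T_{l,k}=\frac{\sqrt{n_k}\,T_{n_k}-\sqrt{n_l}\,T_{n_l}}{\sqrt{n_k}-\sqrt{n_l}} .$$

Since $n_k\ge4n_l$, we have $\|T_{l,k}-\mathbb P_h\|_{\mathcal F}\le2n_k^{-1/2}\|Z_k-Z_l\|_{\mathcal F}$. By (6),

$$\sum_k\sum_{l<k}\Pr\big(\|Z_k-Z_l\|_{\mathcal F}<1/12\big)<\infty .$$

By the Borel–Cantelli lemma and Fubini's theorem, for almost every $h$ only finitely many of these events occur, almost surely under $\mathbb P_h$.

Suppose $(Z_k)$ were asymptotically tight for such an $h$. Then some finite union of open balls of radius $1/24$ would contain $Z_k$ with probability at least $1/2$ for all large $k$. With probability at least $1/2$, one of these balls would contain infinitely many $Z_k$. This is a contradiction. □

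### 3.4. Positive results

Theorem 6 cannot be extended to the set $\mathcal M$ of all nonatomic laws. That set is comeagre in the weak topology, and the exceptional set of any class is meagre.

**Theorem 10.** *For every class $\mathcal F$, the set of $\mathbb P$ for which $\mathcal F$ is $\mathbb P$-pregaussian but not $\mathbb P$-Donsker is meagre in the weak topology.*

*Proof.* We may assume that $\mathcal F$ is countable. There is then a dense $G_\delta$-set $S$ such that the restriction of every $f\in\mathcal F$ to $S$ is continuous. The laws carried by $S$ form a dense $G_\delta$-set, whose relative topology is that of weak convergence on $S$. It suffices to argue within this set.

The maps $Q\mapsto w(\mathcal F,Q)$ and $Q\mapsto w(\mathcal F_{Q,\delta},Q)$ are lower semicontinuous. Indeed, $w$ is continuous in $Q$ on finite subclasses, and finitely many strict inequalities $\|f-g\|_{2,Q}<\delta$ persist near $Q$. Therefore the sets

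$$\{Q:w(\mathcal F,Q)\le M\},\qquad\{Q:w(\mathcal F_{Q,\delta},Q)\le\varepsilon\}$$

are closed. The union of their boundaries, over positive rational $M,\delta,\varepsilon$, is meagre. Let $\mathbb P$ lie outside this union, and let $\mathcal F$ be $\mathbb P$-pregaussian.

Then $w(\mathcal F,\cdot)$ is bounded on a neighborhood of $\mathbb P$. For some $\eta>0$ this neighborhood contains all mixtures $(1-\eta)\mathbb P+\eta Q$. By (1), $w(\mathcal F,Q)\le K$ for all laws $Q$ on $S$. Symmetrization and the contraction principle [10] now give

$$\sup_{f,g\in\mathcal F}|(\mathbb P_n-\mathbb P)(f-g)^2|\to0\quad\text{in probability}.$$

Given a rational $\varepsilon>0$, choose a rational $\delta>0$ with $w(\mathcal F_{\mathbb P,\delta},\mathbb P)\le\varepsilon$. The same inequality holds on a neighborhood of $\mathbb P$, and $\mathbb P_n\to\mathbb P$ weakly almost surely. So, with probability tending to one,

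$$\mathcal F_{\mathbb P,\delta/2}\subset\mathcal F_{\mathbb P_n,\delta}\qquad\text{and}\qquad w(\mathcal F_{\mathbb P_n,\delta},\mathbb P_n)\le\varepsilon .$$

In any case $w(\mathcal F_{\mathbb P,\delta/2},\mathbb P_n)\le2K$. Hence (2) gives $\limsup_nE\|\nu_n\|^2_{\mathcal F_{\mathbb P,\delta/2}}\le2\pi\varepsilon^2$. Since $\mathcal F$ is totally bounded in $L^2(\mathbb P)$, it is $\mathbb P$-Donsker. □

For example, the nonatomic laws on $\mathbb R$ with full support are comeagre and form a single orbit under the increasing homeomorphisms. For these laws, the pregaussian and Donsker properties therefore coincide on every class that is invariant under such changes of variable. This covers classes of continuous functions defined by $p$-variation or similar quantities. By Theorem 5, translation invariance is not enough.

Finally, the answer to our first question changes if the pregaussian property is replaced by Dudley's sufficient condition for it. Let $H(\varepsilon,\mathcal F,Q)$ be the logarithm of the $\varepsilon$-covering number of $\mathcal F$ in $L^2(Q)$. The Koltchinskii–Pollard condition (see [4]) asks that $\sup_Q\sqrt{H(\varepsilon,\mathcal F,Q)}$ be integrable. It turns out that no uniformity in $Q$ needs to be assumed.

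**Theorem 11.** *If $\int_0^\infty\sqrt{H(\varepsilon,\mathcal F,Q)}\,d\varepsilon<\infty$ for every discrete probability measure $Q$, then $\mathcal F$ is Donsker uniformly in $\mathbb P$.*

*Proof.* We claim that $\sup_Q\int_0^\delta\sqrt{H(\varepsilon,\mathcal F,Q)}\,d\varepsilon\to0$ as $\delta\to0$, where $Q$ ranges over the finitely supported laws. Otherwise there are $c>0$, such laws $Q_k$, and numbers $0<a_k<b_k$ with $b_{k+1}<a_k$ and

$$\int_{a_k}^{b_k}\sqrt{H(\varepsilon,\mathcal F,Q_k)}\,d\varepsilon\ge c .$$

Put $t_k=\sqrt6/(\pi k)$ and $Q=\sum_kt_k^2Q_k$. Then $H(t_k\varepsilon,\mathcal F,Q)\ge H(\varepsilon,\mathcal F,Q_k)$, and the intervals $[t_ka_k,t_kb_k]$ are disjoint. So the entropy integral of $Q$ is at least $c\sum_kt_k=\infty$, a contradiction.

Since $H$ is monotone and $\mathcal F$ is uniformly bounded, the claim also bounds the full integrals uniformly in $Q$. Dudley's inequality now verifies both conditions in Part 3 of Proposition 3. □

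We do not know an exact description of the sets of laws on which a universally pregaussian class can fail to be Donsker. Theorem 6 gives a sufficient condition, and Theorem 10 a necessary one.

## Appendix A: Technical results

**Lemma 12.** *Suppose that for every $\varepsilon>0$ there are classes $\mathcal H$ and $\mathcal R$ such that $\mathcal F\subset\mathcal H+\mathcal R$, the class $\mathcal H$ is $\mathbb P$-pregaussian, and $w(\mathcal R,\mathbb P)\le\varepsilon$. Then $\mathcal F$ is $\mathbb P$-pregaussian. If instead $\mathcal H$ is $\mathbb P$-Donsker and $\sup_nE\|\nu_n\|_{\mathcal R}\le\varepsilon$, then $\mathcal F$ is $\mathbb P$-Donsker.*

*Proof.* Fix a decomposition $f=h_f+r_f$ for each $f$. A finite partition of $\mathcal H$ then induces one of $\mathcal F$. The largest oscillation of either process on the new cells exceeds that on the old cells by at most twice its norm over $\mathcal R$. Markov's inequality and the finite partition criterion for tightness give both assertions; see Theorems 1.5.4 and 1.5.6 and Example 1.5.10 in [18]. □

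The next lemma is a known form of the Lebesgue decomposition; see Rainwater [15]. We include the short argument.

**Lemma 13.** *Let $\mathcal M$ be as in Proposition 4. Every $\mathbb P$ is a sum $\mathbb P_a+\mathbb P_s$, where $\mathbb P_a\ll\mu_0$ for some $\mu_0\in\mathcal M$, and $\mathbb P_s$ is carried by a Borel set that is null for all $\mu\in\mathcal M$.*

*Proof.* The set $\mathcal M$ is closed under countable convex combinations. Hence some $\mu_0\in\mathcal M$ maximizes the mass of the absolutely continuous part $\mathbb P_a$ of $\mathbb P$. By maximality and convexity, $\mathbb P_s=\mathbb P-\mathbb P_a$ is singular to every $\mu\in\mathcal M$.

Let $g$ range over the continuous compactly supported functions with values in $[0,1]$. The minimax theorem gives

$$\inf_g\max_{\mu\in\mathcal M}\,[\mu g+\mathbb P_s(1-g)]=\max_{\mu\in\mathcal M}\inf_g\,[\mu g+\mathbb P_s(1-g)]=0 .$$

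Choose $g_l$ for which the maximum on the left is at most $2^{-l}$. The set where $g_l\to1$ has the required properties. □

*Proof of Proposition 4.* Taking $Q=\delta_x$ in (a) shows that the functions in $\mathcal F_k$ are bounded by $\beta_k=3^d\sqrt{K\alpha(i_k)}$. By (c), $\sum_k\beta_k^2\le9^dK^2$.

For any probability measure $\mathbb P$, let $Y_k$ denote either $\|\mathbb L_{\mathbb P}\|_{\mathcal F_k}$ or $\|\nu_n\|_{\mathcal F_k}$. The Gaussian Poincaré inequality in the first case, and the bounded differences inequality for variances in the second, give $\operatorname{Var}Y_k\le\beta_k^2$; see Chapter 3 in [2]. Consequently

$$\Big(E\sup_{k\ge l}Y_k^2\Big)^{1/2}\le\sup_{k\ge l}EY_k+\Big(\sum_{k\ge l}\beta_k^2\Big)^{1/2}.\tag{7}$$

For every finite measure $Q$, the Cauchy–Schwarz inequality yields

$$w(\mathcal F_k,Q)^2\le\Big(\sup_{\mu\in\mathcal M}\sum_{C:\,Q(C^*)>0}\mu(C)\Big)\sum_Cw(\mathcal G_{k,C},Q)^2\le3^dKQ(\mathbb R^d).\tag{8}$$

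Together with (7), this proves (4).

Each $\mathcal F_k$ is universally Donsker. To see this, split its defining sum according to whether $C^*$ meets a large ball $B$. The first part ranges over a finite sum of Donsker classes. By (2) and (8), the empirical process of the second part has mean square norm at most $2\pi3^dK\,\mathbb P(B^c)$. So Lemma 12 applies.

Fix $\mathbb P$ and $\varepsilon>0$. By Lemma 13, truncation of the density and inner regularity, we can write $\mathbb P=Q_1+Q_2+Q_3$ with the following properties. The measure $Q_1$ is at most $M\mu_0|_B$ for some constant $M$ and ball $B$. The measure $Q_2$ is the restriction of $\mathbb P$ to a compact set $Z$ that is null for all $\mu\in\mathcal M$. Finally, $Q_3(\mathbb R^d)\le\varepsilon$.

By (1), (8) and (b), we have $w(\mathcal F_k,Q_1)\to0$. To treat $Q_2$, let $Z^r$ be the closed $r$-neighborhood of $Z$. The maps $\mu\mapsto\mu(Z^r)$ are upper semicontinuous on the compact set $\mathcal M$, and they decrease to zero as $r\downarrow0$. By Dini's theorem they do so uniformly. Thus

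$$\gamma_k:=\sup_{\mu\in\mathcal M}\sum_{C:\,C^*\cap Z\ne\emptyset}\mu(C)\to0 .$$

By (8), every $Q$ carried by $Z$ satisfies $w(\mathcal F_k,Q)^2\le3^dK\gamma_kQ(Z)$. It follows that $\limsup_kw(\mathcal F_k,\mathbb P)^2\le3^dK\varepsilon$. As $\varepsilon$ is arbitrary, $w(\mathcal F_k,\mathbb P)\to0$. Now (7) and Lemma 12, with $\mathcal H=\{0\}\cup\bigcup_{k<l}\mathcal F_k$ and $\mathcal R=\{0\}\cup\bigcup_{k\ge l}\mathcal F_k$, show that $\bigcup_k\mathcal F_k$ is $\mathbb P$-pregaussian.

If $\mathbb P\perp\mathcal M$, then $Q_1=0$, so $\mathbb P(Z^c)\le\varepsilon$. Split $\mathbb P_n$ into its restrictions to $Z$ and $Z^c$. From (1), (2) and (8) we obtain

$$\sup_nE\|\nu_n\|_{\mathcal F_k}^2\le4\pi3^dK(\gamma_k+\varepsilon).$$

The left side therefore tends to zero as $k\to\infty$. The Donsker property follows from (7) and Lemma 12. □
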